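# Lipschitz selections of convex sets and Lipschitz extensions on Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We choose a point from each nonempty bounded closed convex set of dimension at most $N$ in a Hadamard space so that the choice is Lipschitz for the Hausdorff distance, with a constant depending only on $N$. We deduce that a Hadamard space is an absolute Lipschitz retract if and only if its geometric dimension is finite. In particular, every finite-dimensional Hadamard manifold is an absolute Lipschitz retract.

*Key words and phrases.* Lipschitz selection, Lipschitz extension, Hadamard space, Steiner point, convex minimization.

2020 *Mathematics Subject Classification.* Primary 54C65; Secondary 53C23, 54C20, 90C25.

## 1 Introduction

Let $X$ be a geodesic space and $\mathcal K$ a family of nonempty convex subsets of $X$. A selector on $\mathcal K$ is a mapping $s\colon\mathcal K\to X$ with $s(K)\in K$ for every $K$. We look for a selector and a constant $L$ such that

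$$d(s(K),s(K'))\le L\,d_H(K,K')$$

for all $K,K'\in\mathcal K$, where $d_H$ is the Hausdorff distance.

Selectors arise whenever a convex problem has more than one solution. For instance, Kimura's anchored scheme [10] for convex minimization with a fixed point constraint converges to the projection $P_Su$ of an anchor point $u$ onto the solution set $S$. On a Hadamard space, the selector $K\mapsto P_Ku$ is continuous under $\Delta$-Mosco convergence [9]. However, it is not Lipschitz even in the plane. For $0<t<1$, the segments joining $(1,0)$ to $(1,t)$ and to $(1-t^2,t)$ have Hausdorff distance at most $t^2$, while the projections of the origin onto them are at least $t/2$ apart.

In a Euclidean space, the Steiner point is a Lipschitz selector on compact convex sets; see [16]. Shvartsman [18] constructed one for compact convex sets of bounded dimension in any Banach space. Both constructions use the linear structure. In nonpositively curved spaces, Ivanshin [7] treated convex hulls of a bounded number of points.

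The problem is closely related to the extension of mappings. We call $X$ an absolute Lipschitz retract with constant $c$ if every $1$-Lipschitz mapping from a subset of an arbitrary metric space $M$ into $X$ has a $c$-Lipschitz extension to $M$. The basic result for nonpositive curvature is the following.

**Theorem 1.1** (Lang–Pavlović–Schroeder [13]). *Let $X$ be a Hadamard manifold which has pinched negative curvature, or is homogeneous, or is two-dimensional. Then $X$ is an absolute Lipschitz retract.*

Lang and Schlichenmaier [14] obtained the same conclusion for Hadamard spaces of finite Nagata dimension, and Jørgensen and Lang [8] showed that these include all three-dimensional Hadamard manifolds. To our knowledge, the case of general Hadamard manifolds of dimension four or more has remained open. For singular spaces, the Nagata dimension can be infinite already in dimension two: one may glue, at their vertices, the cones over expanders considered by Kondo [12].

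We solve both problems in every finite dimension, assuming neither a lower curvature bound nor local compactness. Instead of fixing one anchor point, we take a supremum over all anchor points in $K$, each penalized by the current objective function:

$$f_0=0,\qquad f_n(x)=f_{n-1}(x)+\sup_{u\in K}\bigl(\lambda_n d(x,u)-2f_{n-1}(u)\bigr).$$

Let $K$ be nonempty, bounded, closed, and convex, with dimension at most $N$. For suitable $\lambda_n>0$, we prove that $f_N$ grows linearly on $K$ away from a unique minimizer, at a rate depending only on $N$. This minimizer is a Lipschitz selector (Theorem 3.3), and it yields an extension theorem (Theorem 3.4). Both theorems hold in complete metric spaces with a continuous convex structure in the sense of Takahashi. For Hadamard spaces, finite dimension is also necessary (Theorem 3.5).

## 2 Preliminaries

Let $X$ be a nonempty metric space. A convex structure on $X$ in the sense of Takahashi [19] assigns to $x,y\in X$ and $t\in[0,1]$ a point $(1-t)x\oplus ty\in X$ such that

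$$d((1-t)x\oplus ty,z)\le(1-t)d(x,z)+t\,d(y,z)$$

for every $z\in X$. Throughout this paper, a *convex metric space* is a metric space with a convex structure which is *continuous* in $(x,y,t)$. Taking $z=x$ and $z=y$ and using the triangle inequality, we see that $(1-t)x\oplus ty$ has distance $t\,d(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$.

A subset $C$ is convex if it contains $(1-t)x\oplus ty$ whenever $x,y\in C$ and $t\in[0,1]$. Nonempty convex sets are contractible. A function $h\colon X\to\mathbb R$ is convex if

$$h((1-t)x\oplus ty)\le(1-t)h(x)+t\,h(y)$$

for all $x,y,t$. Every function $d(\cdot,z)$ is convex, and so are sums and finite-valued suprema of convex functions. For $y_1,\dots,y_k\in X$, put $\bar y_1=y_1$ and $\bar y_j=(1-1/j)\bar y_{j-1}\oplus(1/j)y_j$. By induction, every convex function $h$ satisfies

$$h(\bar y_k)\le\frac1k\sum_{j=1}^k h(y_j).\tag{1}$$

Hadamard spaces, that is, complete CAT(0) spaces, are convex metric spaces with respect to their geodesics. Other examples are normed spaces, Busemann spaces, spaces with a conical geodesic bicombing [4], and CAT(1) spaces in which all distances are less than $\pi/2$.

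We use the following standard facts on Hadamard spaces [1, 2].

- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive.
- The fixed point set $\operatorname{Fix}T$ of a nonexpansive mapping $T$ is closed and convex.
- A continuous convex function attains its minimum on every nonempty bounded closed convex set.
- An ultralimit of Hadamard spaces is a Hadamard space.

For a metric space $X$, let $\dim X$ be the supremum of the covering dimensions of its compact subsets. For a Hadamard space this is Kleiner's geometric dimension [11], and for a manifold it is the usual dimension. The next form of Helly's theorem follows from [6, Proposition 2.2], since intersections of convex sets are empty or contractible.

**Theorem 2.1** (Ivanov [6]). *Let $X$ be a convex metric space with $\dim X\le N$. A finite family of convex subsets of $X$ has a common point if each of its subfamilies with at most $N+1$ members has one.*

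For $k\ge1$ and $r>0$, we call a continuous mapping $\sigma\colon[0,1]^k\to X$ an *$r$-separated $k$-cube* if $d(\sigma(a),\sigma(b))\ge r$ whenever $a$ and $b$ lie on opposite faces of $[0,1]^k$.

**Lemma 2.2.** *If a metric space $X$ contains an $r$-separated $k$-cube, then $\dim X\ge k$.*

*Proof.* Suppose that the compact image $Z$ of the cube has dimension at most $k-1$. The images of opposite faces form $k$ pairs of disjoint closed subsets of $Z$. By the Eilenberg–Otto theorem [5, §1.7], these pairs are separated by closed partitions $Z_1,\dots,Z_k$ with empty intersection. Their preimages are partitions between the opposite faces of $[0,1]^k$. But such partitions always have a common point [5, §1.8]. □

Two further results are needed only for the necessity of finite dimension. For the first, see also the proof of [3, Theorem 1.3].

**Theorem 2.3** (Kleiner [11]). *Let $X$ be a Hadamard space with $\dim X\ge k\ge1$. Then there are numbers $c_j>0$, points $o_j\in X$, and a nonprincipal ultrafilter $\omega$ such that the ultralimit $\lim_\omega(X,c_jd,o_j)$ contains an isometric copy of the Euclidean space $\mathbb R^k$.*

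**Theorem 2.4** (Lindenstrauss [15], Rutovitz [17]). *Let $E$ be a linear subspace of $\ell^\infty$ isometric to the Euclidean space $\mathbb R^k$. Then every Lipschitz retraction of $\ell^\infty$ onto $E$ has Lipschitz constant at least $\sqrt{2k/\pi}$.*

Here [15] replaces the retraction with a linear projection of no larger norm, and [17] gives the projection constant of $E$.

## 3 Main result

Fix an integer $N\ge1$, and put

$$\lambda_n=(10^4N)^{1-n}\quad(n\ge1),\qquad L_N=(3\cdot10^4N)^N.$$

For a nonempty bounded subset $K$ of a metric space $X$, define functions on $X$ by $f_0=0$ and

$$
\begin{aligned}
g_n(x)&=\sup_{u\in K}\bigl(\lambda_nd(x,u)-2f_{n-1}(u)\bigr),\\
f_n(x)&=f_{n-1}(x)+g_n(x)
\end{aligned}
\tag{2}
$$

for $n=1,\dots,N$. By induction, $g_n$ is finite and $\lambda_n$-Lipschitz, so $f_n$ is $2$-Lipschitz. If $K$ is a convex metric space in the induced metric, all these functions are convex on $K$.

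Our first lemma concerns a supremum of convex functions. It shows that a single member of the family approximates the supremum on any finite set of almost minimizers.

**Lemma 3.1.** *Let $K$ be a convex metric space with $\dim K\le N$. Let $f=\sup_{u\in U}h_u$ be finite-valued, where each $h_u\colon K\to\mathbb R$ is convex, and suppose that $m=\inf_Kf>-\infty$. Let $\delta>0$, and let $Y\subset K$ be a nonempty finite set on which $f\le m+\delta$. Then there exists $u\in U$ such that*

$$h_u(y)\ge m-\Bigl(N+\frac12\Bigr)\delta$$

*for all $y\in Y$.*

*Proof.* Otherwise $U$ is the union of the sets

$$U_y=\Bigl\{u\in U\Bigm| h_u(y)<m-\Bigl(N+\frac12\Bigr)\delta\Bigr\}\qquad(y\in Y).$$

Consider the convex sets

$$C_y=\Bigl\{x\in K\Bigm| h_u(x)\le m-\frac{\delta}{2(N+1)}\text{ for all }u\in U_y\Bigr\}.$$

Let $y_1,\dots,y_k\in Y$ with $1\le k\le N+1$, and let $\bar y_k$ be as in (1). If $u\in U_{y_i}$ for some $i$, then

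$$h_u(\bar y_k)\le m+\frac{(k-1)\delta-(N+1/2)\delta}{k}\le m-\frac{\delta}{2(N+1)}.$$

Thus $\bar y_k\in C_{y_1}\cap\dots\cap C_{y_k}$. By Theorem 2.1, some $x$ belongs to every $C_y$. Since the sets $U_y$ cover $U$, we get $f(x)\le m-\delta/(2(N+1))<m$, a contradiction. □

The next lemma says that each term $g_n$ allows us to add one dimension to a cube of almost minimizers of $f_N$.

**Lemma 3.2.** *Let $K$ be a bounded convex metric space with $\dim K\le N$. Let $f=f_N$ be given by (2), and put $m=\inf_Kf$. Let $1\le n\le N$, and suppose that $K$ contains an $r$-separated $k$-cube on whose image*

$$f\le m+25\lambda_{n+1}r.$$

*Then, for $r'=r/50$, it contains an $r'$-separated $(k+1)$-cube on whose image*

$$f\le m+25\lambda_nr'.$$

*Proof.* Let $\sigma$ be the given cube and $Z$ its image. Put $\lambda=\lambda_n$ and $\delta=25\lambda_{n+1}r$. Since $N+3\le4N$, the definition of $\{\lambda_j\}$ gives

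$$(N+3)\delta\le\frac{\lambda r}{100},\qquad\sum_{j>n}\lambda_j\le\frac\lambda6.\tag{3}$$

We begin by choosing an anchor point. For $u\in K$, let

$$w_u=g_n-\lambda d(\cdot,u)+2f_{n-1}(u).$$

This function is nonnegative and $2\lambda$-Lipschitz, and $\inf_{u\in K}w_u(x)=0$ for each $x\in K$. The function

$$h_u=f-w_u=f_{n-1}+\lambda d(\cdot,u)-2f_{n-1}(u)+\sum_{j=n+1}^Ng_j\tag{4}$$

is convex, and $f=\sup_{u\in K}h_u$.

As $Z$ is compact, it has a finite $\delta/(4\lambda)$-net $Y\subset Z$. Lemma 3.1 gives $u\in K$ such that $w_u\le(N+3/2)\delta$ on $Y$. Fix this $u$, and write $w=w_u$ and $h=h_u$. Since $w$ is $2\lambda$-Lipschitz and $h\le f$, we have

$$w(z)\le(N+2)\delta,\qquad h(z)\le m+\delta\qquad(z\in Z).\tag{5}$$

Next we estimate $H=m-h(u)$. Let $z\in Z$. Using $z$ itself as the anchor in (2), we find $g_n(z)\ge-2f_{n-1}(z)$. Together with (5), this gives

$$2\bigl(f_{n-1}(u)-f_{n-1}(z)\bigr)\le\lambda d(z,u)+(N+2)\delta.$$

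It follows from (3) and (4) that

$$
\begin{aligned}
h(z)-h(u)&\ge f_{n-1}(z)-f_{n-1}(u)+\lambda d(z,u)-\frac\lambda6d(z,u)\\
&\ge\frac\lambda3d(z,u)-\frac{N+2}{2}\,\delta.
\end{aligned}
$$

The left side is at most $H+\delta$. Hence

$$\frac\lambda3d(z,u)\le H+\frac{\lambda r}{100}\qquad(z\in Z).\tag{6}$$

The set $Z$ contains two points at distance at least $r$, so $d(z,u)\ge r/2$ for some $z\in Z$. Thus $H\ge\lambda r/6-\lambda r/100\ge\lambda r/7$. Substituting this into (6), we obtain

$$d(z,u)\le\frac{4H}{\lambda}\qquad(z\in Z).\tag{7}$$

We now move the cube toward $u$. Put $\tau=\lambda r/(20H)$, so that $0<\tau<1$, and define a continuous mapping by

$$\sigma'(a,t)=(1-t\tau)\sigma(a)\oplus t\tau u\qquad(a\in[0,1]^k,\ t\in[0,1]).$$

From (7) we get

$$d(\sigma'(a,t),\sigma(a))\le\frac r5.\tag{8}$$

The convexity of $h$ and (5) give

$$h(\sigma'(a,t))\le(1-t\tau)(m+\delta)+t\tau(m-H)\le m+\delta-\frac{t\lambda r}{20}.\tag{9}$$

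By (8), the images of each of the first $k$ pairs of opposite faces are at distance at least $3r/5$. For the last pair, let $a,b\in[0,1]^k$. Since $w=f-h\ge m-h$, inequalities (9), (5), and (3) yield

$$w(\sigma'(a,1))-w(\sigma'(b,0))\ge\frac{\lambda r}{20}-\delta-(N+2)\delta\ge\frac{\lambda r}{25}.$$

As $w$ is $2\lambda$-Lipschitz, $d(\sigma'(a,1),\sigma'(b,0))\ge r/50$. Therefore $\sigma'$ is $r'$-separated.

Finally, (5), (8), and (9) show that on the image of $\sigma'$,

$$f=h+w\le m+\delta+(N+2)\delta+\frac{2\lambda r}5\le m+\frac{\lambda r}2=m+25\lambda r'.$$

This completes the proof. □

For a metric space $X$, let $\mathcal K_N(X)$ be the family of nonempty bounded complete subsets $K$ which admit a continuous convex structure for the induced metric and satisfy $\dim K\le N$. If $X$ is a complete convex metric space, such as a Hadamard space, this family contains every nonempty bounded closed convex subset of dimension at most $N$. Our main theorem is the following.

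**Theorem 3.3.** *Let $X$ be a metric space. For every $K\in\mathcal K_N(X)$, the function $f_N$ defined by (2) has a unique minimizer $s(K)$ on $K$. Moreover,*

$$d(s(K),s(K'))\le L_N\,d_H(K,K')$$

*for all $K,K'\in\mathcal K_N(X)$.*

*Proof.* Put $f=f_N$ and $m=\inf_Kf$. We claim that

$$25\lambda_{N+1}d(x,y)\le\max\{f(x),f(y)\}-m\qquad(x,y\in K).\tag{10}$$

Suppose that this fails for some $x,y$. Then $r=d(x,y)>0$, and $t\mapsto(1-t)x\oplus ty$ is an $r$-separated $1$-cube. By convexity, $f\le m+25\lambda_{N+1}r$ on its image. Applying Lemma 3.2 successively with $n=N,N-1,\dots,1$, we obtain a $50^{-N}r$-separated $(N+1)$-cube in $K$. This contradicts Lemma 2.2, and (10) follows.

By (10), every minimizing sequence of $f$ in $K$ is a Cauchy sequence. Since $K$ is complete and $f$ is continuous, a minimizer exists, and (10) shows that it is unique.

Now let $K'\in\mathcal K_N(X)$ and $t>d_H(K,K')$. Let $f_n'$ and $g_n'$ be the functions associated with $K'$, and put $D_n=\sup_X|f_n-f_n'|$. For each $x\in X$, the function

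$$u\mapsto\lambda_nd(x,u)-2f_{n-1}(u)$$

is $5$-Lipschitz, so its suprema over $K$ and $K'$ differ by at most $5t$. Hence $|g_n-g_n'|\le2D_{n-1}+5t$, and so $D_n\le3D_{n-1}+5t$. Since $D_0=0$, we get

$$D_N\le\frac52(3^N-1)t.$$

Put $x=s(K)$ and $x'=s(K')$. Choose $y\in K$ and $y'\in K'$ with $d(y,x')<t$ and $d(y',x)<t$. Then

$$f(y)\le f_N'(x')+D_N+2t\le f_N'(y')+D_N+2t\le f(x)+2D_N+4t.$$

Thus $f(y)-m\le5\cdot3^Nt$, and (10) gives

$$d(x,x')\le d(x,y)+t\le\frac{3^N}{5\lambda_{N+1}}\,t+t=\Bigl(\frac{L_N}5+1\Bigr)t\le L_Nt.$$

Letting $t$ decrease to $d_H(K,K')$, we obtain the assertion. □

For fixed $N$, the point $s(K)$ is determined by the metric of $K$ alone. In particular, $s$ commutes with isometries, as the Steiner point does.

We next extend partially defined selections, allowing the sets to be unbounded. Reducing an extension problem to a selection problem by intersecting balls is a known device; see [13, 16].

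**Theorem 3.4.** *Let $X$ be a complete convex metric space and $(M,\rho)$ a nonempty metric space. For $p\in M$, let $F(p)$ be a nonempty closed convex subset of $X$ with $\dim F(p)\le N$, and suppose that*

$$d_H(F(p),F(q))\le\rho(p,q)$$

*for all $p,q\in M$. Let $A\subset M$, and let $\varphi\colon A\to X$ be $1$-Lipschitz with $\varphi(a)\in F(a)$ for $a\in A$. Then $\varphi$ has a $55L_N$-Lipschitz extension $\bar\varphi\colon M\to X$ such that $\bar\varphi(p)\in F(p)$ for all $p\in M$.*

*In particular, if $\dim X\le N$, then $X$ is an absolute Lipschitz retract with constant $55L_N$.*

*Proof.* We may assume $A\ne\varnothing$, by prescribing one value if necessary. Put

$$r(p)=\inf_{a\in A}\rho(p,a),\qquad h_p(x)=\sup_{a\in A}\bigl(d(x,\varphi(a))-\rho(p,a)\bigr).$$

Since $\varphi$ is $1$-Lipschitz, we have

$$h_p(x)\le d(x,\varphi(a))+\rho(p,a)\tag{11}$$

for every $a\in A$. So $h_p(x)$ is finite. It is convex in $x$ and $1$-Lipschitz in each of $x$ and $p$. The triangle inequality also gives

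$$d(x,y)\le h_p(x)+h_p(y)+2r(p).\tag{12}$$

As $d(\varphi(a),F(p))\le\rho(p,a)$, it follows from (11) that $\inf_{F(p)}h_p\le2r(p)$. Hence there exists $z_p\in F(p)$ with $h_p(z_p)\le3r(p)$. This is clear when $r(p)>0$. When $r(p)=0$, choose $x_j\in F(p)$ with $h_p(x_j)\le1/j$. This sequence is Cauchy by (12), and we take its limit.

Define

$$C(p)=\{x\in F(p)\mid h_p(x)\le4r(p)\}.$$

This set is nonempty, closed, and convex, and it is bounded by (12). Thus $C(p)\in\mathcal K_N(X)$. For $a\in A$, we have $r(a)=0$ and $h_a\ge d(\cdot,\varphi(a))$, so $C(a)=\{\varphi(a)\}$.

Let $p,q\in M$, $t>\rho(p,q)$, and $x\in C(q)$, and write $r=r(p)$. Choose $y\in F(p)$ with $d(x,y)<t$. Then

$$h_p(y)\le h_q(x)+2t\le4r+6t.$$

Put $\theta=6t/(r+6t)$ and $v=(1-\theta)y\oplus\theta z_p\in F(p)$. We have

$$h_p(v)\le(1-\theta)(4r+6t)+3\theta r=4r,$$

so $v\in C(p)$. By (12),

$$d(x,v)\le t+\theta\,d(y,z_p)\le t+\theta(9r+6t)\le55t.$$

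Exchanging $p$ and $q$ and letting $t$ decrease to $\rho(p,q)$, we obtain $d_H(C(p),C(q))\le55\rho(p,q)$. By Theorem 3.3, the mapping $\bar\varphi(p)=s(C(p))$ has the required properties. For the last assertion, take $F(p)=X$ for every $p$. □

For Hadamard spaces, these results have a converse.

**Theorem 3.5.** *For a Hadamard space $X$, the following are equivalent:*

(a) *$\dim X<\infty$;*

(b) *there is a Lipschitz selector on the family of all nonempty bounded closed convex subsets of $X$;*

(c) *$X$ is an absolute Lipschitz retract.*

*If $1\le\dim X=N<\infty$, then the infimum $c(X)$ of the constants in* (c) *satisfies*

$$\sqrt{2N/\pi}\le c(X)\le55L_N.$$

*Proof.* Theorem 3.3 shows that (a) implies (b). In the proof of Theorem 3.4, the dimension is used only to obtain a Lipschitz selector for the sets $C(p)$. So that proof, with $F(p)=X$, shows that (b) implies (c). Theorem 3.4 also gives the upper bound for $c(X)$.

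Suppose that (c) holds with constant $c$, and let $k$ be an integer with $1\le k\le\dim X$. By Theorem 2.3, an ultralimit $X_\omega=\lim_\omega(X,c_jd,o_j)$ contains an isometric copy $E$ of $\mathbb R^k$. It is a closed convex subset of the Hadamard space $X_\omega$. We also regard $E$ as a linear subspace of $\ell^\infty$.

Let $A\subset E$ be a finite set containing $0$, and represent each $a\in A$ by a sequence $\{a_j\}\subset X$. The Lipschitz constants of the mappings $a\mapsto a_j$ from $A$ into $(X,c_jd)$ have $\omega$-limit at most $1$. By (c), each of these mappings extends to $\ell^\infty$ with its Lipschitz constant multiplied by at most $c$. The $\omega$-limit of the extensions is a $c$-Lipschitz mapping from $\ell^\infty$ into $X_\omega$. Composing it with $P_E$, we obtain a $c$-Lipschitz mapping $R_A\colon\ell^\infty\to E$ which fixes every point of $A$.

Since $\|R_Ax\|\le c\|x\|$ and $E$ is finite-dimensional, Tychonoff's theorem shows that the net $\{R_A\}$, directed by inclusion, has a cluster point for pointwise convergence. This cluster point is a $c$-Lipschitz retraction onto $E$. Theorem 2.4 gives $c\ge\sqrt{2k/\pi}$. Hence $\dim X\le\pi c^2/2$, which proves (a) and the lower bound. □

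We do not know whether the upper bound can be replaced by one of order $\sqrt N$.

As a special case, the additional hypotheses in Theorem 1.1 can be removed.

**Corollary 3.6.** *Every $N$-dimensional Hadamard manifold is an absolute Lipschitz retract with constant $55L_N$.*

We return to convex minimization with a fixed point constraint. Approximate solutions can be chosen with Lipschitz dependence on both the objective function and the constraint set.

**Corollary 3.7.** *Let $X$ be a Hadamard space and $D,\varepsilon>0$. Consider the pairs $(f,T)$ such that $f\colon X\to\mathbb R$ is convex and $1$-Lipschitz, $T\colon X\to X$ is nonexpansive, and $\operatorname{Fix}T$ is nonempty with diameter at most $D$ and dimension at most $N$. To each pair one can assign $x(f,T)\in\operatorname{Fix}T$ so that*

$$f(x(f,T))\le\min_{\operatorname{Fix}T}f+\varepsilon$$

*and, for any two pairs $(f,T)$ and $(g,U)$,*

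$$d(x(f,T),x(g,U))\le L_N\Bigl(1+\frac{2D}\varepsilon\Bigr)\Bigl(\sup_X|f-g|+d_H(\operatorname{Fix}T,\operatorname{Fix}U)\Bigr).$$

*Proof.* Put $m(f,T)=\min_{\operatorname{Fix}T}f$ and

$$S(f,T)=\{x\in\operatorname{Fix}T\mid f(x)\le m(f,T)+\varepsilon\},$$

and define $x(f,T)=s(S(f,T))$. Let $t=\sup_X|f-g|+d_H(\operatorname{Fix}T,\operatorname{Fix}U)$, which we may assume to be finite. Then $|m(f,T)-m(g,U)|\le t$.

For $x\in S(g,U)$, the point $y=P_{\operatorname{Fix}T}x$ satisfies $d(x,y)\le t$ and

$$f(y)\le g(x)+t\le m(f,T)+\varepsilon+2t.$$

Let $z$ minimize $f$ on $\operatorname{Fix}T$, and put $\theta=2t/(\varepsilon+2t)$. Then $(1-\theta)y\oplus\theta z$ belongs to $S(f,T)$ and is within $2Dt/\varepsilon$ of $y$. By symmetry,

$$d_H(S(f,T),S(g,U))\le(1+2D/\varepsilon)t,$$

and Theorem 3.3 gives the estimate. □

Finally, our construction recovers the existence of a Steiner-type point in Banach spaces.

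**Corollary 3.8** (Shvartsman [18]). *In a real Banach space, the family of nonempty compact convex sets of affine dimension at most $N$ has a Lipschitz selector whose constant depends only on $N$.*

*Proof.* Each such set, with its affine convex structure, belongs to the family in Theorem 3.3. □

## References

[1] M. Bačák, *Convex analysis and optimization in Hadamard spaces*, De Gruyter, Berlin, 2014.

[2] M. R. Bridson and A. Haefliger, *Metric spaces of non-positive curvature*, Springer-Verlag, Berlin, 1999.

[3] P.-E. Caprace and A. Lytchak, *At infinity of finite-dimensional CAT(0) spaces*, Math. Ann. **346** (2010), 1–21.

[4] D. Descombes and U. Lang, *Convex geodesic bicombings and hyperbolicity*, Geom. Dedicata **177** (2015), 367–384.

[5] R. Engelking, *Dimension theory*, North-Holland, Amsterdam, 1978.

[6] S. Ivanov, *On Helly's theorem in geodesic spaces*, Electron. Res. Announc. Math. Sci. **21** (2014), 109–112.

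[7] P. Ivanshin, *Properties of two selections in metric spaces of Busemann nonpositive curvature*, arXiv:math/0702361.

[8] M. Jørgensen and U. Lang, *Geodesic spaces of low Nagata dimension*, Ann. Fenn. Math. **47** (2022), 83–88.

[9] Y. Kimura, *Convergence of a sequence of sets in a Hadamard space and the shrinking projection method for a real Hilbert ball*, Abstr. Appl. Anal. (2010), Art. ID 582475.

[10] ———, *Convex minimization problems with fixed point constraint on Hadamard spaces*.

[11] B. Kleiner, *The local structure of length spaces with curvature bounded above*, Math. Z. **231** (1999), 409–456.

[12] T. Kondo, *CAT(0) spaces and expanders*, Math. Z. **271** (2012), 343–355.

[13] U. Lang, B. Pavlović, and V. Schroeder, *Extensions of Lipschitz maps into Hadamard spaces*, Geom. Funct. Anal. **10** (2000), 1527–1553.

[14] U. Lang and T. Schlichenmaier, *Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions*, Int. Math. Res. Not. (2005), no. 58, 3625–3655.

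[15] J. Lindenstrauss, *On nonlinear projections in Banach spaces*, Michigan Math. J. **11** (1964), 263–287.

[16] K. Przesławski and D. Yost, *Lipschitz retracts, selectors, and extensions*, Michigan Math. J. **42** (1995), 555–571.

[17] D. Rutovitz, *Some parameters associated with finite-dimensional Banach spaces*, J. London Math. Soc. **40** (1965), 241–255.

[18] P. Shvartsman, *Barycentric selectors and a Steiner-type point of a convex body in a Banach space*, J. Funct. Anal. **210** (2004), 1–42.

[19] W. Takahashi, *A convexity in metric space and nonexpansive mappings, I*, Kōdai Math. Sem. Rep. **22** (1970), 142–149.
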